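# An Exact Penalty Method for Quasi-Variational Inequalities without Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty method of Kanzow and Steck for quasi-variational inequalities (QVIs) is known to terminate finitely if all constraints are penalized and LICQ holds on the whole space. We replace its multiplier function by one which is defined without any constraint qualification and which, for smooth data, gives a locally Lipschitz and semismooth penalized operator. We keep their other assumptions: exactly solved subproblems, bounded iterates, and feasibility of the KKT points of the Feasibility QVI. Finite termination then follows from CPLD at the feasible points, and more generally from a new angle condition. Partial penalization is allowed if the unpenalized constraints satisfy CPLD. For inexact subproblem solutions, the penalty parameter stays bounded if the iterates are bounded and the angle condition holds at their limit points. For variational inequalities with convex constraints, the angle condition holds on the feasible set if and only if Abadie's condition does, and it cannot be weakened.

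## 1 Introduction

Consider a continuous operator $F:\mathbb R^n\to\mathbb R^n$ and a continuously differentiable function $c:\mathbb R^{2n}\to\mathbb R^r$, and put
$$K(x)=\{y\in\mathbb R^n\mid c(y,x)\le 0\}.$$
The quasi-variational inequality QVI$(F,K)$ asks for a point $x\in K(x)$ with
$$F(x)^T(y-x)\ge 0\quad\forall y\in K(x).\tag{1}$$
It contains variational inequalities (VIs) and, under convexity assumptions, generalized Nash equilibrium problems (GNEPs).

Building on [22, 16], Kanzow and Steck [18] obtained two kinds of results for (1). For the augmented Lagrangian method, a limit point is a KKT point if it is feasible and satisfies CPLD, or if it satisfies EMFCQ [18, Thm. 4.2]. For an exact penalty variant, in which the multiplier is a least-squares function of $x$, they proved the stronger property of finite termination [18, Thm. 6.5]. The second result requires full penalization and LICQ at every point of $\mathbb R^n$. The failure of LICQ excludes eight of the test problems in [18].

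The asymptotic theory has since been extended to cone continuity and quasinormality [4, 9, 8] and, for optimization problems, to the error bound condition [3, 17]. Exact penalties based on multiplier functions have remained tied to rank assumptions. They go back to work such as [15, 11] and were transferred to VIs in [10]. In [21, 2], LICQ is needed only on the feasible set, and [24] treats equality constrained optimization under a constant rank condition. Nonsmooth exact penalties for GNEPs work under EMFCQ, error bounds and related conditions [12, 13, 6], but their first-order conditions are set-valued.

The purpose of this paper is to obtain exactness under the constraint qualifications of the asymptotic result [18, Thm. 4.2], and under weaker ones. We do this by changing the multiplier function. The main results are the following.

1. The new penalized operator is single-valued and continuous for every QVI. It is locally Lipschitz and semismooth if $F$ is $C^1$ and $c$ is $C^2$.
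2. Suppose that the subproblems are solved exactly and that all KKT points of the Feasibility QVI of [18] are feasible. Then an infinite run cannot have a limit point at which a certain *angle condition* holds. This condition follows from CPLD at a feasible point and from EMFCQ. Under full penalization, it also follows from quasinormality and from the Polyak–Łojasiewicz inequality. It is strictly weaker than all of these.
3. Suppose that the subproblems are solved inexactly, the iterates are bounded, and the angle condition holds at their limit points. Then the penalty parameter and the multiplier estimates are bounded, and every feasible limit point is a KKT point.
4. For VIs with convex constraints, the angle condition is necessary and sufficient for finite termination with all strongly monotone Lipschitz operators.

We also give a QVI which satisfies CPLD and is solved by our method in one iteration, although both methods from [18] and all $\ell_\tau$ penalties fail to be exact for it.

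Several ingredients of our construction are known. Splitting a vector field into a tangential part, obtained from sign-constrained least squares, and a part which restores feasibility is the idea of null space flows [14]. Related fields, defined by quadratic programs and Lipschitz under constraint qualifications, appear in [1]. Regularization in proportion to a residual is familiar from stabilized SQP [23]. Nearly active index sets go back to [25], and tests which limit the growth of the penalty parameter to [15]. To our knowledge, the averaging over index sets in Section 3, its Lipschitz continuity without constraint qualifications, and the resulting exactness theorem are new.

Section 2 collects the constraint qualifications. The multiplier function is constructed in Section 3, and the method is stated in Section 4. Section 5 contains the convergence analysis and the main theorem. Special classes of QVIs are treated in Section 6, followed by examples in Section 7 and final remarks in Section 8.

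**Notation:** We write $z_+=\max\{0,z\}$ and $z_-=(-z)_+$, with all operations taken componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We abbreviate $c(x,x)$ by $c(x)$. The transposed partial Jacobian $\nabla_yc(x,x)\in\mathbb R^{n\times r}$ is denoted by $A(x)$, and its columns by $a_i(x)$. Theorem numbers in [18] refer to the preprint version.

## 2 Preliminaries

A point $x$ is *feasible* if $c(x)\le0$. A pair $(x,\lambda)$ is a *KKT point* of (1) if the residual
$$\theta(x,\lambda)=\|F(x)+A(x)\lambda\|+\|\min\{-c(x),\lambda\}\|$$
vanishes, and we then use the same name for $x$. If $c(\cdot,x)$ is convex, a KKT point $x$ solves (1).

As in [18], we split $c=(g,h)$ into $m$ penalized and $p\ge0$ unpenalized constraints. We write $A=(A_g,A_h)$ and $K_h(x)=\{y\mid h(y,x)\le0\}$. The *Feasibility QVI* is the QVI with operator $\nabla_y\|g_+(x,x)\|^2$ and constraint map $K_h$. After scaling the multiplier, its KKT system reads
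$$A_g(x)g_+(x)+A_h(x)\nu=0,\qquad\min\{-h(x),\nu\}=0.\tag{2}$$

Vectors are *positively linearly dependent* if a nontrivial nonnegative combination of them is zero.

**Definition 2.1.** *Let $\bar x\in\mathbb R^n$ and $J=\{i\mid c_i(\bar x)=0\}$.*

(a) *LICQ holds at $\bar x$ if the vectors $a_i(\bar x)$, $i\in J$, are linearly independent.*

(b) *EMFCQ holds at $\bar x$ if the vectors $a_i(\bar x)$ with $c_i(\bar x)\ge0$ are not positively linearly dependent.*

(c) *CPLD holds at $\bar x$ if, whenever $I\subset J$ and the $a_i(\bar x)$, $i\in I$, are positively linearly dependent, the $a_i(x)$, $i\in I$, are linearly dependent for all $x$ near $\bar x$.*

(d) *Cone continuity holds at $\bar x$ if the map $x\mapsto\operatorname{cone}\{a_i(x)\mid i\in J\}$ is outer semicontinuous at $\bar x$.*

(e) *Quasinormality holds at $\bar x$ if there is no nonzero $w\ge0$ with $A(\bar x)w=0$ for which some sequence $x^k\to\bar x$ satisfies $c_i(x^k)>0$ whenever $w_i>0$.*

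We need two facts from [18, Thms. 2.3 and 5.1]. The cone continuity version of the first one is immediate from the definition.

**Lemma 2.2.** (a) *Let $x^k\to\bar x$ and $\theta(x^k,\lambda^k)\to0$ for some $\lambda^k\in\mathbb R^r$. If CPLD or cone continuity holds at $\bar x$, then $\bar x$ is a KKT point.*

(b) *A KKT point of the Feasibility QVI at which EMFCQ holds is feasible.*

We now introduce our regularity condition. Given $\bar x$, we call $w\in\mathbb R^r$ *admissible at $x$* if
$$w=(g_+(x),\nu),\qquad\nu\ge0,\qquad\nu_j=0\ \text{ whenever }h_j(\bar x)<0 .$$
For $p=0$, the only admissible vector is $g_+(x)$.

**Definition 2.3.** *The angle condition holds at $\bar x$ if there are $\alpha>0$ and a neighbourhood $U$ of $\bar x$ with the following property. If $x\in U$, $w$ is admissible at $x$, and $q=A(x)w\neq0$, then there is an index $i$ with*
$$w_i>0\qquad\text{and}\qquad a_i(x)^Tq\ge\alpha\|q\|.$$

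Since $\|q\|^2=\sum_iw_ia_i(x)^Tq$, some gradient which contributes to $q$ always forms an acute angle with $q$. The definition asks for a uniform version of this fact. It allows $q$ to be much smaller than $w$, in contrast to the inequality
$$\|A(x)w\|\ge\alpha\|w\|_1\quad\text{for all $x$ near $\bar x$ and all $w$ admissible at $x$.}\tag{3}$$
For $p=0$, (3) is the Polyak–Łojasiewicz inequality for $\|g_+\|^2$. For optimization problems with locally Lipschitz constraint gradients, it is equivalent at feasible points to the local error bound [3].

**Proposition 2.4.** *Each of the following implies the angle condition at $\bar x$.*

(a) *$\bar x$ is feasible and CPLD holds at $\bar x$.*

(b) *The matrix $A(x)$ is constant.*

(c) *Inequality (3) holds for some $\alpha>0$.*

*Moreover, (3) follows from EMFCQ at $\bar x$. If $p=0$, it also follows from quasinormality at $\bar x$, and from convexity of $g(\cdot,x)$ together with $\operatorname{dist}(x,K(x))\le\kappa\|g_+(x)\|$ for some $\kappa>0$ and all $x$ near $\bar x$.*

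*Proof.* For $x$ near $\bar x$, admissible vectors are supported in $\{i\mid c_i(\bar x)\ge0\}$.

Suppose that the angle condition fails. Then there are $x^k\to\bar x$ and admissible $w^k$ such that $q^k=A(x^k)w^k\ne0$ and $a_i(x^k)^Tq^k<\|q^k\|/k$ whenever $w^k_i>0$. By Carathéodory's theorem, and after passing to a subsequence, there is a fixed set $I$ contained in the support of every $w^k$ with
$$q^k/\|q^k\|=\sum_{i\in I}\omega_i^ka_i(x^k),\qquad\omega^k\ge0,$$
where the $a_i(x^k)$, $i\in I$, are linearly independent. Taking the inner product with $q^k/\|q^k\|$ gives $1\le\|\omega^k\|_1/k$. We divide the displayed equation by $\|\omega^k\|_1$ and pass to the limit along a subsequence. This shows that the $a_i(\bar x)$, $i\in I$, are positively linearly dependent, which contradicts both (a) and (b).

Under (c), the angle condition follows from $\|q\|^2\le\|w\|_1\max_{i:\,w_i>0}a_i(x)^Tq$.

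If (3) fails for every $\alpha$, there are $x^k\to\bar x$ and admissible $w^k\ne0$ with $w^k/\|w^k\|_1\to w$ and $A(\bar x)w=0$. This contradicts EMFCQ. For $p=0$, it also contradicts quasinormality, because $w_i>0$ implies $g_i(x^k)>0$ for large $k$. In the convex case, let $y$ be the projection of $x$ onto $K(x)$. Then
$$\|g_+(x)\|^2\le g_+(x)^T\big(g(x,x)-g(y,x)\big)\le\big(A(x)g_+(x)\big)^T(x-y)\le\kappa\|A(x)g_+(x)\|\,\|g_+(x)\|,$$
which gives (3). □

## 3 The Multiplier Function

In this section, we fix $\rho>0$, put $R=\rho\sqrt r$, and work with abstract data $f\in\mathbb R^n$, $A=(a_1,\dots,a_r)\in\mathbb R^{n\times r}$ and $b\in\mathbb R^r_+$. Later, $b_i$ will be a scaled slack of the $i$-th constraint. Quantities belonging to a second set of data $(f',A',b')$ carry a prime, and we write
$$\eta=\|f-f'\|+R\|A-A'\|,\qquad\beta=\|b-b'\|_\infty .$$

We first consider a fixed index set $I\subset\{1,\dots,r\}$. Let
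$$\Lambda_I=\{\xi\in[0,\rho]^r\mid\xi_i=0\text{ for }i\notin I\},\qquad\delta_I=\min_{\xi\in\Lambda_I}\|f+A\xi\|,$$
and let $\lambda^I$ be the solution of
$$\min_{\xi\in\Lambda_I}\ \|f+A\xi\|^2+(\delta_I/R)^2\|\xi\|^2.\tag{4}$$
The solution is unique if $\delta_I>0$. Otherwise, we take the one of least norm. We set $v^I=f+A\lambda^I$.

**Lemma 3.1.** *The following statements hold.*

(a) *$\delta_I\le\|v^I\|\le\min\{\sqrt2\,\delta_I,\|f\|\}$.*

(b) *If $I\subset J$, then $\delta_J\le\delta_I$ and $(v^I)^Tv^J\ge0$.*

(c) *$a_i^Tv^I\ge-\|f\|\,\|v^I\|/\rho$ for every $i\in I$.*

(d) *$|\delta_I-\delta_I'|\le\eta$ and $\|v^I-(v^I)'\|\le4\eta$.*

*Proof.* Note that $\|\xi\|\le R$ on $\Lambda_I$. Inserting $\xi=0$ and a minimizer of $\|f+A\xi\|$ into (4) shows that the optimal value is at most $\min\{\|f\|^2,2\delta_I^2\}$. This gives (a).

For (b), we have $\Lambda_I\subset\Lambda_J$ and hence $\delta_J\le\delta_I$. The optimality condition of $\lambda^J$, tested with $\lambda^I$, yields
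$$(v^J)^Tv^I\ge\|v^J\|^2-(\delta_J/R)^2(\lambda^J)^T(\lambda^I-\lambda^J)\ge\|v^J\|^2-\delta_J^2\ge0 .$$

From now on, we drop the index $I$ and write $\sigma=\delta/R$. For $j\in I$, the number $a_j^Tv+\sigma^2\lambda_j$ is nonpositive if $\lambda_j>0$, and nonnegative if $\lambda_j<\rho$. In particular, $\lambda_ja_j^Tv\le0$ for all $j$. If $\lambda_i=\rho$, it follows that
$$\rho\,a_i^Tv\ge\sum_j\lambda_ja_j^Tv=(v-f)^Tv\ge-\|f\|\,\|v\| .$$
If $\lambda_i<\rho$, then $a_i^Tv\ge-\sigma^2\rho\ge-\delta^2/\rho\ge-\|f\|\,\|v\|/\rho$. This proves (c).

The first inequality in (d) is clear, and it gives $|\sigma-\sigma'|\le\eta/R$. For the second one, put
$$\tilde A=\begin{pmatrix}A\\ \sigma\,\mathrm{Id}\end{pmatrix},\qquad\tilde v=\begin{pmatrix}v\\ \sigma\lambda\end{pmatrix},\qquad\Delta=\lambda-\lambda',\qquad D=\|\tilde v-\tilde v'\| .$$
Then $\|\tilde A-\tilde A'\|\le\sqrt2\,\eta/R$ and $\|\tilde v'\|\le\sqrt2R\sigma'$. Moreover, $\tilde v-\tilde v'=\tilde A\Delta+e$ with $\|e\|\le\sqrt2\,\eta$. The two optimality conditions give $\tilde v^T\tilde A\Delta\le0$ and $(\tilde v')^T\tilde A'\Delta\ge0$. Therefore,
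$$D^2\le\sqrt2\,\eta D-(\tilde v')^T(\tilde A-\tilde A')\Delta\le\sqrt2\,\eta D+2\eta\,\sigma'\|\Delta\| .$$
Since $\sigma'\Delta=(\sigma\lambda-\sigma'\lambda')+(\sigma'-\sigma)\lambda$, we have $\sigma'\|\Delta\|\le D+\eta$. Hence $D^2\le(2+\sqrt2)\eta D+2\eta^2$, which implies $D\le4\eta$. □

Selecting a single index set by a threshold on $b$ would produce jumps. We therefore average over all thresholds. For $t\ge0$, let
$$I(t)=\{i\mid b_i\le t\},\qquad\delta(t)=\delta_{I(t)} .$$
The function $\delta$ is a nonincreasing, right-continuous step function, and it is bounded by $\|f\|$. With the convention $1/0=\infty$, define
$$s=\sup\Big\{t\ge0\ \Big|\ \int_0^t\frac{du}{\delta(u)}\le1\Big\}.$$
Then $s\le\|f\|$, and $\delta>0$ on $[0,s)$. Moreover,
$$\int_0^s\frac{dt}{\delta(t)}\le1,\quad\text{with equality unless }\delta(s)=0.\tag{5}$$
Our multiplier is the convex combination
$$\lambda=\int_0^s\frac{\lambda^{I(t)}}{\delta(t)}\,dt+\Big(1-\int_0^s\frac{dt}{\delta(t)}\Big)\lambda^{I(s)},\tag{6}$$
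and we put $T=f+A\lambda$.

The integrals are finite sums. Indeed, the length of the set $\{t\in[0,s)\mid I(t)=I\}$ is
$$\ell_I=\Big(\min\big\{s,\min_{i\notin I}b_i\big\}-\max_{i\in I}b_i\Big)_+,\tag{7}$$
where an empty minimum is $\infty$ and an empty maximum is $0$. The sets with $\ell_I>0$ are nested, so there are at most $r+1$ of them. By (5), we have $\ell_I\le\delta_I$. Let $d^I=v^I/\delta_I$ if $\delta_I>0$, and $d^I=0$ otherwise. Since $\delta(s)=0$ implies $v^{I(s)}=0$, it follows from (5) and (6) that
$$T=\int_0^sd^{I(t)}\,dt=\sum_I\ell_I\,d^I.\tag{8}$$

**Proposition 3.2.** *The following statements hold.*

(a) *$\lambda\in[0,\rho]^r$, $\lambda_i=0$ whenever $b_i>s$, and $\|T\|\le\|f\|$.*

(b) *$s/\sqrt{r+1}\le\|T\|\le\sqrt2\,s$.*

(c) *$a_i^TT\ge-\sqrt2\,\big(\|f\|\,s/\rho+\|a_i\|\,b_i\big)$ for every $i$.*

(d) *$s\le\|f+A\xi\|+(1+\|A\|)\,\|\min\{b,\xi\}\|$ for every $\xi\in[0,\rho]^r$.*

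(e) *$|s-s'|\le\eta+\beta$ and $\|T-T'\|\le14(r+1)(\eta+\beta)$.*

*Proof.* Part (a) holds because $\lambda$ and $T$ are convex combinations of the vectors $\lambda^{I(t)}$ and $v^{I(t)}$ with $t\le s$.

If $\ell_I>0$, then $1\le\|d^I\|\le\sqrt2$, which gives the upper bound in (b). By Lemma 3.1(b), the terms in (8) have pairwise nonnegative inner products. Hence $\|T\|^2\ge\sum_I\ell_I^2\ge s^2/(r+1)$.

For (c), let $t<s$. If $t\ge b_i$, Lemma 3.1(c) gives $a_i^Td^{I(t)}\ge-\sqrt2\|f\|/\rho$. If $t<b_i$, we use $a_i^Td^{I(t)}\ge-\sqrt2\|a_i\|$. Integration yields the claim.

For (d), put $t=\|\min\{b,\xi\}\|$. If $i\notin I(t)$, then $\xi_i=\min\{b_i,\xi_i\}$. Setting these components of $\xi$ to zero shows that $\delta(t)\le\|f+A\xi\|+\|A\|t$. By (5) and the monotonicity of $\delta$, we also have $s\le t+\delta(t)$.

We turn to (e). Since $I(t)\subset I'(t+\beta)$, Lemma 3.1 gives $\delta'(t+\beta)\le\delta(t)+\eta$. Suppose that $S:=s'-\beta>s+\eta$, and let $\bar\delta=\delta(s)$. By (5) for the primed data,
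$$1\ge\int_0^S\frac{dt}{\delta(t)+\eta}.$$
On $[s,S)$, the integrand is at least $1/(\bar\delta+\eta)$, so that $\bar\delta+\eta>0$. On $[0,s)$, it is at least $\bar\delta/\big((\bar\delta+\eta)\delta(t)\big)$, because $\delta(t)\ge\bar\delta$. Now (5) implies $\bar\delta\int_0^sdt/\delta(t)=\bar\delta$. We arrive at the contradiction
$$1\ge\frac{\bar\delta+S-s}{\bar\delta+\eta}>1 .$$
By symmetry, $|s-s'|\le\eta+\beta$, and (7) gives $|\ell_I-\ell'_I|\le\eta+2\beta$.

Fix $I$ and drop it from the notation. We have $\delta(d-d')=v-v'+(\delta'-\delta)d'$ and $\ell\le\delta$. Lemma 3.1(d) therefore yields
$$\|\ell d-\ell'd'\|\le\delta\|d-d'\|+\sqrt2\,|\ell-\ell'|\le(4+\sqrt2)\eta+\sqrt2(\eta+2\beta)\le7(\eta+\beta).$$
At most $2(r+1)$ sets contribute to $T-T'$ in (8), and the proof is complete. □

## 4 The Exact Penalty Method

Let $\rho\ge1$. We apply Section 3 to the data
$$f=F(x),\qquad A=A(x),\qquad b=\rho\,c_-(x),$$
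and denote the results by $\lambda_\rho(x)$, $s_\rho(x)$ and $T_\rho(x)$. All constraints, penalized or not, enter this computation. The penalized operator is
$$\Phi_\rho(x)=F(x)+A(x)\lambda_\rho(x)+\rho A_g(x)g_+(x).$$
For $p=0$, it equals the augmented Lagrangian
$$L_\rho(x,u)=F(x)+A_g(x)\big(u+\rho g(x)\big)_+$$
evaluated at $u=\lambda_\rho(x)+\rho g_-(x)$. Our subproblems then have the same form as those of [18, Algorithm 6.2].

**Proposition 4.1.** *The following statements hold without any constraint qualification.*

(a) *$\Phi_\rho$ is continuous. If $F$ is $C^1$ and $c$ is $C^2$, then $\Phi_\rho$ is locally Lipschitz and semismooth.*

(b) *$\theta(x,\lambda_\rho(x))\le(\sqrt2+\sqrt r)\,s_\rho(x)+\|c_+(x)\|$ for all $x$.*

(c) *If $(x,\xi)$ is a KKT point of (1) and $\rho\ge\|\xi\|_\infty$, then $\Phi_\rho(x)=0$.*

*Proof.* By Proposition 3.2(e), $\Phi_\rho(x)$ is a locally Lipschitz function of the triple $(F(x),A(x),c(x))$. This function is semialgebraic, since (4)–(8) involve only minimization of polynomials over boxes, finite sums, quotients and finitely many case distinctions. Locally Lipschitz semialgebraic maps are semismooth [7], and composition with a $C^1$ map preserves both properties. This proves (a).

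If $c_i(x)\le0$, Proposition 3.2(a) shows that the $i$-th component of $\min\{-c(x),\lambda_\rho(x)\}$ lies in $[0,s_\rho(x)/\rho]$. Otherwise, it equals $-c_i(x)$. Together with Proposition 3.2(b), this gives (b). Finally, in (c) we have $g_+(x)=0$, and $s_\rho(x)=0$ by Proposition 3.2(d). □

Note that $\lambda_\rho$ itself may be discontinuous, and that this cannot be avoided. For $F\equiv(-1,0)$ and $g(y,x)=(y_1-x_2,\,y_1+x_2)$, the points $(-|t|,t)$ are KKT points. Their unique multiplier is $(1,0)$ for $t<0$ and $(0,1)$ for $t>0$.

Our subproblem is QVI$(\Phi_\rho,K_h)$. It is a VI if $h$ depends on $y$ only, and a system of equations if $p=0$. We measure its KKT residual by
$$E_\rho(x,\mu)=\|\Phi_\rho(x)+A_h(x)\mu\|+\|\min\{-h(x),\mu\}\| .$$
We also use the left-hand side of the first equation in (2), with $\nu=\mu/\rho$:
$$q_\rho(x,\mu)=A_g(x)g_+(x)+A_h(x)\mu/\rho .$$
These quantities are linked by
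$$\Phi_\rho(x)+A_h(x)\mu=T_\rho(x)+\rho\,q_\rho(x,\mu).\tag{9}$$

**Algorithm 4.2.** *(Exact penalty method)*

*(S.0) Choose $\rho_0\ge1$, $\gamma>1$ and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Set $k=0$.*

*(S.1) Compute $(x^k,\mu^k)\in\mathbb R^{n+p}$ with $E_{\rho_k}(x^k,\mu^k)\le\varepsilon_k$, and set $\lambda^k=\lambda_{\rho_k}(x^k)$.*

*(S.2) If $\theta(x^k,\lambda^k)=0$: STOP.*

*(S.3) Put $q^k=q_{\rho_k}(x^k,\mu^k)$. Set $\rho_{k+1}=\rho_k$ if*
$$\|q^k\|\le\rho_k\varepsilon_k,\tag{10}$$
*and $\rho_{k+1}=\gamma\rho_k$ otherwise.*

*(S.4) Increase $k$ by one and return to (S.1).*

The accuracy requirement in (S.1) is that of [18, Assumption 3.2], so $\mu^k$ may have negative components. As in [18], the general analysis presupposes that (S.1) can be carried out. Section 6 gives conditions under which this is guaranteed.

## 5 Convergence Analysis

We write $s_k=s_{\rho_k}(x^k)$. By (9) and Proposition 3.2(a), (b),
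$$\rho_k\|q^k\|\le\|F(x^k)\|+\varepsilon_k,\qquad s_k\le\sqrt{r+1}\,\big(\rho_k\|q^k\|+\varepsilon_k\big).\tag{11}$$
Our first result shows that the conclusions of [18, Thms. 4.1 and 4.2] remain valid for the new method.

**Theorem 5.1.** *Let $\bar x$ be a limit point of an infinite sequence $(x^k)$ generated by Algorithm 4.2.*

(a) *If $h$ satisfies CPLD at $\bar x$, then $\bar x$ is a KKT point of the Feasibility QVI.*

(b) *If $\bar x$ is feasible and $c$ satisfies CPLD or cone continuity at $\bar x$, then $\bar x$ is a KKT point of (1).*

(c) *If $c$ satisfies EMFCQ at $\bar x$, then $\bar x$ is a KKT point of (1).*

*Proof.* All limits are taken along a subsequence with $x^k\to\bar x$. If $(\rho_k)$ is bounded, then (10) holds eventually. Otherwise, $\rho_k\to\infty$ and (11) applies. In both cases, $q^k\to0$.

Since $\rho_k\ge1$, we have $\|\min\{-h(x^k),\mu^k/\rho_k\}\|\le\|\min\{-h(x^k),\mu^k\}\|\le\varepsilon_k$. Thus (a) follows from Lemma 2.2(a), applied to the Feasibility QVI.

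For (b), put $\xi^k=\lambda^k+(\rho_kg_+(x^k),\mu^k)$, so that $F(x^k)+A(x^k)\xi^k\to0$. By (11), we have $s_k/\rho_k\to0$. If $c_i(\bar x)<0$, Proposition 3.2(a) therefore gives $\lambda_i^k=0$ for large $k$. The remaining part of $\xi_i^k$ tends to zero as well, since $\mu_j^k\to0$ whenever $h_j(\bar x)<0$. If $c_i(\bar x)=0$, then $c_i(x^k)\to0$ and $\xi_i^k\ge-\varepsilon_k$. Hence $\theta(x^k,\xi^k)\to0$, and Lemma 2.2(a) applies.

Finally, EMFCQ implies CPLD for both $h$ and $c$. Part (c) thus follows from (a), Lemma 2.2(b) and (b). □

Exactness rests on the next estimate. The two terms in (9) can only cancel if $T_\rho$ points against $q_\rho$. Proposition 3.2(c) and the angle condition rule this out for large $\rho$.

**Lemma 5.2.** *Let the angle condition hold at $\bar x$. Then there are an open neighbourhood $U$ of $\bar x$ and positive constants $\bar\rho$, $\bar\varepsilon$, $C$ such that*
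$$\|q_\rho(x,\mu)\|\le C\,E_\rho(x,\mu)$$
*whenever $x\in U$, $\rho\ge\bar\rho$ and $E_\rho(x,\mu)\le\bar\varepsilon$.*

*Proof.* Take $\alpha$ and a bounded open set $U$ as in Definition 2.3. Shrinking $U$, we find $\bar\varepsilon>0$ such that $h_j<-\bar\varepsilon$ on $U$ whenever $h_j(\bar x)<0$. Let $M\ge1$ be a bound for $\|F\|$ and $\|A\|$ on $U$, and put
$$\bar\rho=\max\big\{1,\ 2M\sqrt{2(r+1)}/\alpha\big\}.$$

Let $x$, $\rho$, $\mu$ be as in the statement. We write $E=E_\rho(x,\mu)$, $T=T_\rho(x)$, $s=s_\rho(x)$, and define
$$\hat\mu=\mu-\min\{-h(x),\mu\}\ge0,\qquad w=(g_+(x),\hat\mu/\rho),\qquad\hat q=A(x)w.$$
If $\hat\mu_j>0$, the $j$-th minimum equals $-h_j(x)$, and so $|h_j(x)|\le E$. Hence $w$ is admissible at $x$, and $w_i>0$ implies $c_i(x)\ge-E$. Furthermore, by (9),
$$\|\hat q-q_\rho(x,\mu)\|\le ME,\qquad\|T+\rho\hat q\|\le ME.\tag{12}$$

If $\hat q=0$, we are done. Otherwise, let $i$ be the index provided by the angle condition. Then $b_i\le\rho E$, and Proposition 3.2(c) gives
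$$\alpha\rho\|\hat q\|\le a_i(x)^T(T+\rho\hat q)-a_i(x)^TT\le M^2E+\sqrt2\,M\,(s/\rho+\rho E).$$
By Proposition 3.2(b), (12) and the choice of $\bar\rho$,
$$\sqrt2\,Ms/\rho\le\tfrac{\alpha}{2}\|T\|\le\tfrac\alpha2\big(\rho\|\hat q\|+ME\big).$$
Combining the last two estimates and dividing by $\alpha\rho/2$, we obtain
$$\|\hat q\|\le\big(2M^2/\alpha+M+2\sqrt2\,M/\alpha\big)E.$$
The claim follows from (12). □

We can now prove the main result.

**Theorem 5.3.** *Suppose that Algorithm 4.2 generates an infinite sequence $(x^k)$.*

(a) *Let $\varepsilon_k=0$ for all $k$, and let every KKT point of the Feasibility QVI be feasible. Then the angle condition fails at every limit point of $(x^k)$.*

(b) *Let $(x^k)$ be bounded, and let the angle condition hold at all of its limit points. Then $(\rho_k)$ is eventually constant, $(\lambda^k)$ is bounded, and there is a constant $C'$ such that*
$$\theta(x^k,\lambda^k)\le C'\varepsilon_k+\|g_+(x^k)\|\quad\text{for all large }k.\tag{13}$$
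*In particular, every feasible limit point is a KKT point. If (3) holds at all limit points, then $\theta(x^k,\lambda^k)=O(\varepsilon_k)$.*

*Proof.* (a) Suppose that $q^k=0$ for some $k$. Then $(x^k,\mu^k/\rho_k)$ solves (2), so $x^k$ is feasible. Moreover, $s_k=0$ by (11). Proposition 4.1(b) gives $\theta(x^k,\lambda^k)=0$, and the algorithm would have stopped.

Thus $q^k\ne0$ for all $k$. The test (10) always fails, and $\rho_k\to\infty$. If the angle condition held at a limit point, Lemma 5.2 would give $q^k=0$ for infinitely many $k$, a contradiction.

(b) The set of limit points is compact, so finitely many of the neighbourhoods from Lemma 5.2 cover it. Their union contains $x^k$ for all large $k$. Hence there are $\bar\rho$ and $C$ such that $\|q^k\|\le C\varepsilon_k$ whenever $k$ is large and $\rho_k\ge\bar\rho$. For such $k$, (10) holds as soon as $\rho_k\ge C$. Consequently, $\rho_k$ is eventually equal to some $\rho$.

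From then on, we have $\lambda^k\in[0,\rho]^r$ and $\|q^k\|\le\rho\varepsilon_k$. By (11), it follows that $s_k\le\sqrt{r+1}\,(\rho^2+1)\varepsilon_k$. Since also $\|h_+(x^k)\|\le\varepsilon_k$, Proposition 4.1(b) yields (13). Passing to a convergent subsequence of $(x^k,\lambda^k)$ proves the statement on feasible limit points.

Finally, let (3) hold at all limit points. We use a finite cover again and apply (3) to the admissible vector $w$ from the proof of Lemma 5.2. By the first estimate in (12), this gives $\alpha\|g_+(x^k)\|\le\|q^k\|+M\varepsilon_k=O(\varepsilon_k)$, with $\alpha$ and $M$ independent of $k$. □

The following consequence is the direct counterpart of [18, Thm. 6.5].

**Corollary 5.4.** *Assume that*

(i) *every KKT point of the Feasibility QVI is feasible,*

(ii) *the angle condition (for instance, CPLD) holds at every feasible point,*

(iii) *$h$ satisfies CPLD at every $x$ with $h(x)\le0$.*

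*If $\varepsilon_k=0$ for all $k$ and the iterates remain bounded, then Algorithm 4.2 stops after finitely many iterations with a KKT point of (1).*

*Proof.* An infinite run would have a limit point $\bar x$, and $h(\bar x)\le0$. By (iii), Theorem 5.1(a) and (i), this point is feasible. Then (ii) contradicts Theorem 5.3(a). □

Condition (iii) is void for $p=0$. In this case, the hypotheses are those of [18, Thm. 6.5], with (ii) in place of LICQ on $\mathbb R^n$. Condition (i) is needed to exclude infeasible subproblem solutions. Indeed, for $F\equiv0$ we have $T_\rho\equiv0$, and the KKT points of the subproblem are exactly those of the Feasibility QVI.

## 6 Special Classes of QVIs

Corollary 5.4 can be combined with each of the criteria for (i) given in [18, Section 5]. For linear constraints with variable right-hand side, (ii) and (iii) hold automatically, because $A(x)$ is constant. We now discuss two classes for which the solvability of the subproblems and the boundedness of the iterates can also be proved.

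### 6.1 Convex Constraints over a Compact Set

**Theorem 6.1.** *Let $h$ be a convex function of $y$ only. Assume that $X=\{y\mid h(y)\le0\}$ is nonempty and compact, and that $h$ satisfies CPLD on $X$. For every $x\in X$, let $g(\cdot,x)$ be convex and $K(x)\neq\emptyset$. If the angle condition holds at all feasible points, then Algorithm 4.2 with $\varepsilon_k=0$ is well-defined and stops after finitely many iterations at a solution of (1).*

*Proof.* Since $\Phi_\rho$ is continuous, the VI with operator $\Phi_\rho$ on the compact convex set $X$ has a solution. This solution has a multiplier, because CPLD is a constraint qualification [5]. Hence (S.1) can be carried out, and all iterates lie in $X$.

Condition (i) follows from the usual convexity argument, cf. [19]. A solution $x$ of (2) minimizes the convex function $\|g_+(\cdot,x)\|^2$ over $X$, and the minimal value is zero since $K(x)\ne\emptyset$. We can therefore apply Corollary 5.4. By convexity, the final KKT point solves (1). □

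Note that $F$ is only required to be continuous here.

### 6.2 Variational Inequalities

Let $p=0$, and let $g$ be a convex function of $y$ only, with $K=\{y\mid g(y)\le0\}\ne\emptyset$. Abadie's condition holds at $\bar x\in K$ if the tangent cone of $K$ at $\bar x$ equals the linearized cone. We use a theorem of Li [20]: Abadie's condition holds at every point of $K$ if and only if every point of $K$ has a neighbourhood on which $\operatorname{dist}(x,K)\le\kappa\|g_+(x)\|$ for some $\kappa>0$.

**Theorem 6.2.** *In this setting, the following statements are equivalent.*

(a) *The angle condition holds at every point of $K$.*

(b) *For every strongly monotone and Lipschitz continuous $F$, Algorithm 4.2 with $\varepsilon_k=0$ is well-defined and terminates finitely.*

(c) *For every $z\in\mathbb R^n$, the VI with $F(x)=x-z$ has a KKT point.*

(d) *Abadie's condition holds at every point of $K$.*

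*Proof.* Assume (a) and fix $y^0\in K$. By convexity, $a_i(x)^T(x-y^0)\ge g_i(x)$. By Proposition 3.2(a), each component of $\lambda=\lambda_\rho(x)$ satisfies $\lambda_ig_i(x)\ge-s_\rho(x)\ge-\|F(x)\|$. Consequently,
$$(x-y^0)^T\Phi_\rho(x)\ge(x-y^0)^TF(x)-r\|F(x)\| .$$
The right-hand side does not depend on $\rho$, and it is positive outside some ball around $y^0$. Brouwer's theorem shows that $\Phi_\rho$ has a zero, and all zeros lie in this ball. Condition (i) holds because $\|g_+\|^2$ is convex with minimal value zero. Thus Corollary 5.4 gives (b).

Clearly, (b) implies (c). Assume (c), and let $d$ be a normal vector to $K$ at $\bar x\in K$. For $z=\bar x+d$, the only solution of the VI is $\bar x$, which must therefore be a KKT point. Hence the normal cone at $\bar x$ is generated by the active gradients, and taking polars yields (d). Finally, (d) implies (a) by Li's theorem and Proposition 2.4. □

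Thus, if the angle condition fails somewhere on $K$, there is a projection problem for which no method can return a KKT point.

## 7 Examples

In both examples, $p=0$. The first one separates Corollary 5.4 from the earlier penalty schemes.

**Example 7.1.** Let $n=1$, $F\equiv1$, and
$$g_1(y,x)=y-x+x^2,\qquad g_2(y,x)=(1+x^2)(x-y)+x^2 .$$
Then $g(x)=(x^2,x^2)$, $A(x)=(1,\,-1-x^2)$ and $A(x)g_+(x)=-x^4$. The origin is the only feasible point and the only solution of (2). It is a KKT point, and it satisfies CPLD but not (3).

For every $\rho\ge1$ and every $x$, we have $b=0$ and $\delta(0)=0$. Hence $\Phi_\rho(x)=-\rho x^4$, and Algorithm 4.2 with $\varepsilon_0=0$ stops at the solution in its first iteration. The earlier schemes behave differently.

1. Consider the augmented Lagrangian method [18, Algorithm 3.1] with exact subproblem solutions, $\lambda^0=0$ and $u^k=\min\{\lambda^k,u^{\max}\}$. Both components of $u^k$ always have a common value $u$, and the subproblem reads $x^2(u+\rho_kx^2)=1$. Its solutions are infeasible. For bounded $(\rho_k)$, they would stay away from the origin, which the penalty update excludes. Thus $\rho_k\to\infty$, and the multiplier estimates $(1,1)/(x^k)^2$ are unbounded.

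2. The multiplier function of [18, Section 6] is $\lambda(x)=-A(x)^T/(\|A(x)\|^2+x^4)$. At the origin, where LICQ fails, this formula gives the least-norm solution of their least-squares problem. We have $L_\rho(0,\lambda(0))=1/2$, whereas $L_\rho(x,\lambda(x))<0$ for $x=\rho^{-1/2}$ and $\rho\ge1$. Hence the subproblem has an infeasible zero for every $\rho\ge1$, and the solution of the QVI is never a zero.

3. For $1\le\tau\le\infty$, the nonsmooth penalty leads to the inclusion $0\in F(x)+\rho\,\partial_y\|g_+(x,x)\|_\tau$. For every $\rho>0$, it is solved by the infeasible points with $x^2=2^{1-1/\tau}/\rho$.

The second example shows that the angle condition goes beyond the constraint qualifications of the asymptotic theory.

**Example 7.2.** Let $n=2$, write $t=\|x\|^2$, and put
$$\begin{aligned}g_1(y,x)&=(y_1-x_1)+t(y_2-x_2)+t(1+t),\\ g_2(y,x)&=-(y_1-x_1)+t(y_2-x_2)+t(1-t).\end{aligned}$$
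For $0<t<1$, both constraints are violated, and $q=A(x)g_+(x)=2t^2(1,1)^T$. Since $a_1(x)^Tq\ge\|q\|/\sqrt2$, the angle condition holds at the feasible point $\bar x=0$.

On the other hand, $\|q\|/\|g_+(x)\|_1\to0$ as $x\to0$. Thus (3) fails, and so do quasinormality and EMFCQ. The cone generated by the gradients contains $(0,1)^T$ for $x\ne0$, but it equals $\mathbb R\times\{0\}$ at the origin. Hence cone continuity and CPLD fail as well.

For $F\equiv-(1,1)^T$, the origin is not a KKT point. The augmented Lagrangian method with $u^k=0$ and $\rho_0\ge1$ can converge to it, since the points with $2\rho_kt^2=1$ solve its subproblems exactly and force $\rho_k\to\infty$. By Theorem 5.3(b), no sequence generated by Algorithm 4.2 converges to the origin.

## 8 Final Remarks

We have shown that neither linear independence nor full penalization is needed for an exact penalty method with a Lipschitz continuous operator. Under the remaining hypotheses of Corollary 5.4, CPLD at the feasible points suffices, and so does the weaker angle condition. The key step is to average regularized least-squares multipliers over nearly active index sets. This makes $A(x)\lambda_\rho(x)$ a Lipschitz function of the data even where no continuous multiplier exists.

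Our results concern the new multiplier function. By Example 7.1, finite termination under CPLD is false for the one used in [18]. The gain in generality has a cost: one evaluation of $\Phi_\rho$ requires up to $2(r+1)$ bound-constrained least-squares problems instead of one linear system. Moreover, finite termination refers to the outer iteration with exact subproblem solutions, as it does in [18]. We have not analysed an inner solver or carried out numerical tests. Since $\Phi_\rho$ is semismooth for smooth data, Newton-type methods are natural candidates, and their local behaviour at degenerate solutions remains to be studied.
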